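\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{How many random tetrads does a latent tree model need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian latent tree model on $m$ observed variables satisfies on the order of $m^4$ tetrad constraints. For large $m$, Leung and Drton test only a random selection of them. We ask how large the selection must be to imply the tetrads that were left out, and we answer this for every latent tree. It is necessary that each constrained covariance appear in a selected tetrad. We show that any budget which ensures this with high probability is also sufficient, once it is multiplied by $1+\varepsilon$. The number of tetrads needed ranges from $\frac14m^2\log m$, for the one-factor model, to $\frac18m^3\log m$, and both constants are attained. For the one-factor model we find the exact moment at which the selection suffices, along with its limit law. We also show that the worst-case loss of signal stays bounded only with $m^{2+\Omega(1)}$ tetrads.
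\end{abstract}

\section{Introduction}

The covariance matrices of a Gaussian latent tree model can be described by polynomial constraints, as shown by \citet{Shiers} for trees observed at their leaves and by \citet{LD} in general. Most of the equalities are tetrads, that is, off-diagonal $2\times2$ minors. \citet{LD} test a one-factor model through the largest of the estimated tetrads. With $100$ variables there are millions of these, and they apply the test to $10000$ chosen at random. A true model satisfies every selected tetrad, so the null hypothesis remains true under this shortcut. What is not clear is whether the same hypothesis is still being tested. In this paper we determine when it is.

Redundancy among tetrads is familiar from confirmatory tetrad analysis \citep{BT}, where a nonredundant subset is chosen by design, and \citet{DPS} find small equivalent subsystems of general polynomial systems by adaptive sampling. The test of \citet{LD} has been developed further by \citet{SDL}, and \citet{Barnhill} observe that its performance depends on which constraints are used. We know of no earlier analysis of a uniformly random selection of tetrads.

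Mathematically, the closest work concerns random simplicial complexes. \citet{LM} proved that random triangles span the cycle space of the complete graph at the threshold at which they cover its edges, and \citet{KP} obtained the hitting time and the limit law. The underlying method is a union bound combined with a coboundary expansion inequality. It was extended by \citet{MW}, and \citet{DK} applied it to general expanding complexes at the cost of a constant factor. Tetrads are $4$-cycles, and for the complex of all $4$-cycles such inequalities are due to \citet{GV}. We use this method for one part of our proof. By itself it does not locate the threshold for a general tree, where one covariance may lie in $m-3$ tetrads and another in order $m^2$, and where uncovered covariances are not the only likely obstructions.

Section~\ref{sec:general} gives the threshold for arbitrary latent trees, with no condition on depth or degrees. Section~\ref{sec:star} sharpens it for the star tree and bounds the loss of signal caused by sampling. Section~\ref{sec:num} evaluates the formulas at the budget used by \citet{LD}, and Section~\ref{sec:disc} discusses what remains open. All proofs are in Section~\ref{sec:supp}.

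\paragraph*{Notation.}
We write $[m]=\{1,\dots,m\}$ and $ab$ for the unordered pair $\{a,b\}$. For disjoint sets, $A\times B$ is the set of pairs with one element in each. Logarithms are natural. Limits are taken along an arbitrary sequence of trees with $m\to\infty$, and ``w.h.p.'' means with probability tending to one.

\section{The threshold for general latent trees}\label{sec:general}

A latent tree $T$ is a tree with $m\ge4$ observed nodes, labeled by $[m]$, in which every other node has degree at least three. Suppose that $a,a',b,b'$ are distinct observed nodes and that the path from $a$ to $a'$ shares no edge with the path from $b$ to $b'$. The \emph{tetrad} $aa'|bb'$ is then the polynomial
\[
\sigma_{ab}\sigma_{a'b'}-\sigma_{ab'}\sigma_{a'b},
\]
considered up to sign. We say that it \emph{covers} the pairs $ab$, $ab'$, $a'b$ and $a'b'$. Let $\cT$ be the set of all tetrads of $T$. Any four observed nodes carry one or three of them. The tetrads vanish on the Gaussian latent tree model, and when only leaves are observed they make up all the equality constraints in Corollary~2.2 of \citet{LD}.

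As in that corollary, we consider covariance matrices without zero entries. A set $S\subseteq\cT$ is \emph{complete} if every positive definite matrix without zero entries that satisfies the tetrads in $S$ satisfies all of $\cT$. If $S$ is incomplete, then there are alternatives that violate $\cT$ although every tested polynomial is exactly zero.

Draw the tetrads in uniformly random order, and let $N$ be the number drawn when they first form a complete set. It is convenient to give the tetrads independent standard exponential arrival times and to write $S_t$ for the set that has arrived by time $t$. The \emph{weight} $w(e)$ of a pair $e$ is the number of tetrads covering it. The expected number of pairs of positive weight that $S_t$ leaves uncovered is
\begin{equation}\label{eq:lambda}
\lambda(t)=\sum_{e:\,w(e)>0}\exp\{-t\,w(e)\}.
\end{equation}
An uncovered covariance can be altered without affecting any tetrad in $S_t$, so covering is necessary for completeness. Our main result shows that the elementary quantity \eqref{eq:lambda} governs completeness for every tree.

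\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For every latent tree and every $t>0$,
\[
\PP(S_t\text{ is complete})\le\frac{18}{18+\lambda(t)}.
\]
\item[(ii)] For every sequence of latent trees and times $t$ with $m\to\infty$ and $\lambda(t)\to0$, and every fixed $\varepsilon>0$, the set $S_{(1+\varepsilon)t}$ is complete w.h.p.
\end{enumerate}
\end{theorem}

To restate this in terms of $N$, let $t_*$ solve $\lambda(t_*)=1$, let $w_*$ be the least positive weight, and put $N_*=|\cT|\,t_*$.

\begin{corollary}\label{cor:N}
For every sequence of latent trees, $N/N_*$ and $N_*/N$ are bounded in probability. If $t_*w_*\to\infty$, then $N/N_*\to1$ in probability.
\end{corollary}

\begin{corollary}\label{cor:range}
For every sequence of latent trees and every $\varepsilon>0$, w.h.p.
\[
\Big(\frac14-\varepsilon\Big)m^2\log m\le N\le\Big(\frac18+\varepsilon\Big)m^3\log m.
\]
Both constants are attained, as Table~\ref{tab} shows.
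\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Tree (observed at its leaves) & $N$\\
\midrule
Star, or one-factor model & $\sim m^2\log m/4$\\
Hub joined to $m/s$ factors with $s\ge3$ indicators each, $s$ fixed & $\sim m^3\log m/\{16(s-2)\}$\\
Hub joined to $m/3$ rooted binary trees with three leaves & $\sim m^3\log m/8$\\
Balanced binary tree, $m$ a power of two & $\sim m^3\log m/48$\\
Binary tree whose inner nodes form a path & $\asymp m^3$\\
\bottomrule
\end{tabular}
\caption{The number of random tetrads needed. The relations hold in probability.}\label{tab}
\end{table}

All these models have codimension asymptotic to $m^2/2$, so the differences in the table do not come from dimension. They arise because a covariance inside a small cluster of variables occurs in few tetrads.

\begin{remark}
Covering need not be the only obstacle at the threshold. If $((a,b),(c,d))$ is a subtree of a balanced binary tree, then doubling both $\sigma_{ac}$ and $\sigma_{ad}$ violates only the $2(m-4)$ tetrads $ab|cz$ and $ab|dz$. This is fewer than cover any single pair of positive weight. The proof of Theorem~\ref{thm:main} therefore sets aside a space $H$ that contains such weakly visible perturbations. Modulo $H$ we prove an expansion inequality whose constant does not depend on the tree. Within $H$, completeness becomes a question about the connectivity of random subgraphs of line graphs.
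\end{remark}

\section{Sampling the tetrads of a star tree model}\label{sec:star}

In this section $T$ is the star with a latent center, so that any four variables carry three tetrads.

\subsection{The hitting time}

\citet{LD} list two of these three tetrads. To include their procedure, let $\cR\subseteq\cT$ contain at least two tetrads on each set of four variables. Define $w_\cR$ and $\lambda_\cR$ as before, counting only the tetrads in $\cR$. The next result is the analogue for tetrads of the theorems of \citet{KP}.

\begin{theorem}\label{thm:star}
If the tetrads of $\cR$ are drawn in random order, then w.h.p.\ they become complete at exactly the draw that covers the last pair. If $\lambda_\cR(t)\to\mu\in(0,\infty)$, then $\PP(S_t\cap\cR\text{ is complete})\to\exp(-\mu)$. For $\cR=\cT$ and $M=\binom m2$,
\[
\PP\Big(N\le\frac M4(\log M+x)\Big)\to\exp\{-\exp(-x)\},\qquad x\in\mathbb R.
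\]
\end{theorem}

\subsection{Loss of signal}

Completeness ensures that a violation is visible, but not that it is as visible as before. Consider the matrix with unit loadings and unit error variances, which is Setup~1 of \citet{LD}. If each $\sigma_{ab}$ is increased by $h\ell_{ab}$, then the tetrad $\tau=aa'|bb'$ takes the value $h\,\tau(\ell)+O(h^2)$, where
\[
\tau(\ell)=\ell_{ab}+\ell_{a'b'}-\ell_{ab'}-\ell_{a'b}.
\]
The largest factor by which the restriction to $S$ shrinks the signal of a maximum-type statistic under such local alternatives is
\[
\kappa(S)=\sup_\ell\frac{\max_{\tau\in\cT}|\tau(\ell)|}{\max_{\tau\in S}|\tau(\ell)|},
\]
with the supremum over all $\ell$ for which the numerator is nonzero.

\begin{theorem}\label{thm:signal}
Fix $\gamma\in(0,1)$ and let $t=m^{\gamma-2}$, so that about $m^{2+\gamma}/8$ tetrads are drawn. Then w.h.p.
\[
\tfrac1{12}\,3^{1/(2\gamma)}\le\kappa(S_t)\le6\cdot3^{2/\gamma}.
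\]
\end{theorem}

Thus any polynomial excess over $m^2$ keeps the loss bounded. On the other hand, $\kappa$ can only decrease as tetrads are added, so $\kappa\to\infty$ in probability for every budget of size $m^{2+o(1)}$.

\section{Numerical illustration}\label{sec:num}

The following numbers are evaluations of our formulas for $m=100$ and a budget of $10000$ tetrads. They are not simulations, and the probabilities use the limit in Theorem~\ref{thm:star} as an approximation.

For the star with $\cR=\cT$, the expected number of uncovered covariances is about $4950\exp(-40000/4950)\approx1.5$. The budget of \citet{LD} therefore falls inside the critical window. The selection is complete with probability about $0.22$, and about $14200$ tetrads would raise this to $0.95$. If their two tetrads are listed with $p<q<r<s$, then a pair whose indices differ by $d$ has weight $\binom{m-2}2+(d-1)(m-1-d)$. The expected number becomes about $2.5$ and the probability about $0.09$.

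Now take a hub joined to $25$ factors with four indicators each. There are $10417275$ tetrads, and each of the $150$ within-factor pairs has weight $386$. On average, the same budget never examines about $104$ of these $150$ covariances, and $N_*\approx135000$.

\section{Discussion}\label{sec:disc}

Whether a random selection of tetrads is large enough can be read off from the sum \eqref{eq:lambda}. Uniform sampling is economical for the one-factor model. It costs an extra factor of order $m$ for models in which many factors have few indicators, and there it is better to favor tetrads that cover pairs of low weight.

The exclusion of zero covariances is essential. A matrix whose only nonzero off-diagonal entries are $\sigma_{ab}$ and $\sigma_{a'b'}$ violates only tetrads on these four variables, so no set of four variables could be skipped. We have also confined ourselves to tetrads. Sampling the inequalities, or the three-variable equalities at observed inner nodes, is not treated here.

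Two questions remain open. We do not know whether the factor $1+\varepsilon$ in Theorem~\ref{thm:main} can be removed for all trees, as it can for the star. Also, Theorem~\ref{thm:signal} shows that $\log\kappa$ has order $1/\gamma$ for small $\gamma$, but it does not give the constant.

\section{Supplementary material}\label{sec:supp}

Moving the label of each observed inner node to a new leaf attached to that node does not change $\cT$. We may therefore assume that the observed nodes are the leaves and that all inner nodes have degree at least three. A pair is covered by at most $m^2$ tetrads. Two distinct pairs are covered together by at most $m$ tetrads if they intersect, and by at most two otherwise.

\subsection{Preliminaries}

We identify a graph with its set of edges and add graphs modulo two. A tetrad is \emph{odd} or \emph{even} on a graph $f$ on $[m]$ according to the number of edges of $f$ that it covers. We call $f$ \emph{trivial} if all tetrads are even on it, and we write $\cK$ for the space of trivial graphs. The pairs covered by a tetrad form a $4$-cycle, so every cut $U\times([m]\setminus U)$ is trivial.

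\paragraph{Line graphs.}
Let $P$ be a complete multipartite graph with $n$ vertices and at least two parts. Its line graph $G$ has vertex set $P$, and two pairs are adjacent in $G$ if they intersect. The degrees in $G$ satisfy
\begin{equation}\label{eq:deg}
n-2\le\deg e\le2(n-2).
\end{equation}
If $ab,a'b'\in P$ are disjoint, then $aa'$ or $ab'$ is in $P$, so $G$ has diameter at most two. For $f\subseteq P$, let $\partial f$ be the set of edges of $G$ between $f$ and $P\setminus f$. Join each element of $f$ to each element of $P\setminus f$ by a path of length at most two. An edge lies on at most $4n$ such paths, whence
\begin{equation}\label{eq:iso}
|\partial f|\ge\frac{|f|\,|P\setminus f|}{4n}.
\end{equation}

\begin{lemma}\label{lem:binary}
A set $S\subseteq\cT$ is complete if and only if every graph on which all tetrads of $S$ are even is trivial.
\end{lemma}

\begin{proof}
Suppose that $S$ is even on a nontrivial graph $f$. Take a unit diagonal, with $\sigma_e=-h$ for $e\in f$ and $\sigma_e=h$ for all other pairs. For small $h>0$, this matrix shows that $S$ is incomplete.

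For the converse, let $E$ be the edge set of $T$ and consider the linear forms $\tau(\ell)$, $\tau\in\cT$. They vanish on the leaf distances given by arbitrary real edge lengths, and these distances determine the lengths \citep[Chapter~7]{SS}. So their real rank is at most $\binom m2-|E|$.

Next fix a leaf $z$ and let $f$ be trivial. The pairs $ab$ for which the paths among $a,b,z$ meet at a given inner node form a complete multipartite graph. If $ab$ and $a'b$ belong to it, then $aa'|bz$ is a tetrad. Since the line graph is connected, $f(ab)+f(az)+f(bz)$ modulo two depends only on the inner node. Hence $f$ is determined by one bit for each inner node and by the $m-1$ bits $f(az)$. This gives $\dim\cK\le|E|$.

If $S$ is even only on trivial graphs, then its forms have rank at least $\binom m2-|E|$ modulo two, and therefore also over $\mathbb R$. They thus span all the forms over both fields. Applying this to the signs of the $\sigma_e$ and to $\log|\sigma_e|$ shows that $S$ is complete.
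\end{proof}

Call a graph on $n$ given vertices \emph{$\theta$-dense} if it has more than $\theta n^2$ edges, or if each of its edges has an endpoint of degree greater than $\theta n$. A nonempty $\theta$-dense graph has more than $\theta n$ edges.

\begin{lemma}\label{lem:dense}
If $\theta n\ge3\log n$, then at most $(15/\theta)^k$ graphs with $k$ edges are $\theta$-dense.
\end{lemma}

\begin{proof}
There are at most $\binom{n^2}k\le(3/\theta)^k$ of the first kind. One of the second kind has at most $2k/(\theta n)$ vertices of high degree, and these can be chosen in at most $n^{2k/(\theta n)}\le2^k$ ways. Its edges are among the at most $2k/\theta$ pairs meeting those vertices, which leaves at most $(6/\theta)^k$ choices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Let $U$ count the uncovered pairs of positive weight, so that $\EE U=\lambda(t)$. Completeness requires $U=0$ by Lemma~\ref{lem:binary}. Let $r(e,e')$ be the number of tetrads that cover both $e$ and $e'$. The covariance of the two corresponding indicators is
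\[
\exp\{-t(w(e)+w(e')-r(e,e'))\}\,\big(1-\exp\{-t\,r(e,e')\}\big).
\]
Fix $e$ with $w=w(e)>0$, and sum over $e'\ne e$ with $w(e')\ge w$. Since $\sum_{e'\ne e}r(e,e')=3w$, at most six terms have $r(e,e')\ge w/2$, and each of them is at most $\exp(-tw)$. The other terms add up to at most $3tw\exp(-3tw/2)\le2.5\exp(-tw)$. Hence $\operatorname{Var}U\le(1+2\cdot8.5)\lambda(t)=18\lambda(t)$. The claim follows from $\PP(U>0)\ge(\EE U)^2/\EE U^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

From now on $m$ is large. Put $t'=(1+\varepsilon)t$, and fix $\delta>0$ with
\begin{equation}\label{eq:delta}
(1+\varepsilon)(1-85\delta)\ge1.
\end{equation}
Constants may depend on $\delta$, but never on the tree.

\subsubsection*{Rooting the tree}

If some edge has at least $m/10$ leaves on each side, root $T$ at a new node $o$ in the middle of that edge (Case~I). Otherwise direct each edge towards its larger side and root $T$ at a sink $o$. Then every branch at $o$ has fewer than $m/10$ leaves (Case~II).

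For a node $v$, let $C_v$ be the set of leaves at or below it and $n_v=|C_v|$. Thus $n_v\le0.9m$ for $v\ne o$. For an inner node $v$, let $P_v$ be the set of pairs whose lowest common ancestor is $v$. This is a complete multipartite graph with one part for each child of $v$, and we write $G_v$ for its line graph. Since the two paths of a tetrad cannot both use the edge above $v$,
\begin{equation}\label{eq:clade}
\text{no tetrad }aa'|bb'\text{ has }a,b\in C_v\text{ and }a',b'\notin C_v.
\end{equation}
A tetrad therefore covers $0$, $2$ or $4$ pairs inside $C_v$. Subtracting the pairs inside the children shows that every $P_v$ is trivial.

Let $v\ne o$. An edge $\{ab,a'b\}$ of $G_v$ and a leaf $z\notin C_v$ give a tetrad $aa'|bz$, which we call a \emph{witness} of the edge. Its other two pairs belong to $P_u$ for a proper ancestor $u$ of $v$. So distinct choices of $v$, the edge and $z$ give distinct tetrads. By \eqref{eq:clade}, applied to $v$ and to its children, a tetrad covering $e\in P_v$ either witnesses an edge at $e$ or has all four leaves in $C_v$. There are at most $(n_v-2)(n_v-3)\le n_v\deg e$ of the latter. Hence
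\begin{equation}\label{eq:weight}
(m-n_v)\deg e\le w(e)\le m\deg e,\qquad e\in P_v,\ v\ne o.
\end{equation}
Every $4$-cycle in $P_o$ is a tetrad. A pair in $P_o$ lies on at least $0.09m^2-m$ such cycles in Case~I, and on at least $(0.9m-1)(0.8m-1)$ in Case~II. Hence
\begin{equation}\label{eq:rootweight}
w(e)\ge m^2/12,\qquad e\in P_o.
\end{equation}
In particular, positive weights are at least $m-3$. The pairs of weight zero are the sets $C_v$ of size two, so they are disjoint. As all weights are at most $m^2$, it follows that
\begin{equation}\label{eq:tlarge}
\lambda(t)\le1\quad\text{implies}\quad tm^2\ge\log m.
\end{equation}

\subsubsection*{The space $H$}

For an inner node $v\ne o$, let $A_v$ be a largest part of $P_v$ and $B_v=C_v\setminus A_v$. The sets $A_v\times\{b\}$ with $b\in B_v$ are cliques of $G_v$, which we call \emph{rows}. We classify these nodes and define spaces $H_v$ of subsets of $P_v$ as follows.
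\begin{itemize}
\item The node $v$ is \emph{small} if $n_v\le\delta m$. Then $H_v$ consists of all subsets of $P_v$.
\item It is \emph{thin} if $n_v>\delta m$ and $|B_v|\le\delta^2m$. Then $H_v$ consists of the subsets whose indicator is constant on each row.
\item It is \emph{thick} otherwise. Then $H_v=\{\emptyset,P_v\}$.
\end{itemize}
If $u$ is a proper descendant of $v$ and both are thin, then $C_u\subseteq A_v$. So the sets $B_v$ of the thin nodes are disjoint.

Put $H=\cK+\sum_vH_v$. Let $\cR$ now denote the set of tetrads that are even on every graph in $H$, and let $\|f\|$ be the number of tetrads in $\cR$ that are odd on $f$. Let $\cE$ be the union of $P_o$, the sets $P_v$ of the thick nodes, and the rows of the thin nodes. The first lemma shows that the pairs in $\cE$ lose little weight when we pass to $\cR$.

\begin{lemma}\label{lem:loss}
Every $e\in\cE$ has $w(e)\ge\delta m^2/12$ and $w_\cR(e)\ge(1-84\delta)w(e)$.
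\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:deg}, \eqref{eq:weight} and \eqref{eq:rootweight}. For the second, we claim that a tetrad outside $\cR$ has at least three leaves in $C_u$ for a small $u$, or at least two leaves in $B_u$ for a thin $u$.

If the tetrad is odd on a member of $H_u$ with $u$ small, this follows from \eqref{eq:clade}. Let $u$ be thin. A tetrad with no leaf in $B_u$ covers no pair of $P_u$. Suppose that $b$ is the only leaf of $aa'|bb'$ in $B_u$. If the tetrad is odd on a member of $H_u$, then exactly one of $a,a'$ is in $A_u$, say $a$, and $a'\notin C_u$. By \eqref{eq:clade} we have $b'\in C_u$, and so $b'\in A_u$. Then $a,b'\in A_u$ and $a',b\notin A_u$, contrary to \eqref{eq:clade}. This proves the claim.

A pair $ab\in\cE$ lies inside none of these sets $C_u$ or $B_u$. Consider the tetrads $ax|by$ outside $\cR$. In the first case of the claim, $x$ and $y$ both lie in the largest small $C_u$ containing $a$, or both lie in the one containing $b$. This leaves at most $2\delta^2m^2$ choices. In the second case, one of the five pairs in $\{a,b,x,y\}$ other than $ab$ lies inside some $B_u$. As these sets are disjoint, this leaves at most $5\delta^2m^2$ choices. Finally, $7\delta^2m^2\le84\delta\,w(ab)$.
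\end{proof}

The next lemma is the expansion inequality. Its first step is the usual averaging over base points \citep[compare][]{MW,GV}.

\begin{lemma}\label{lem:expand}
There is $c=c(\delta)>0$ such that every coset $f+H$ contains a graph $g\subseteq\cE$ with $\|f\|\ge cm^2|g|$.
\end{lemma}

\begin{proof}
Call a change to $f$ \emph{cheap} if it adds a member of $H$ and a set of $O(\|f\|/m^2)$ pairs from $\cE$. All weights are at most $m^2$, so a cheap change multiplies $\|f\|$ by at most a constant. It suffices to move $f$ into $H$ by a bounded number of cheap changes. Note that all $4$-cycles in $P_o$ belong to $\cR$.

\emph{Step 1.} Group the branches at $o$ into two sets of leaves $L$ and $R$. In Case~I these are the two branches. In Case~II we arrange that $|L|,|R|\ge0.4m$. Choose $l\in L$ and $r\in R$ uniformly. The pairs of $L\times R$ that contain $l$ or $r$ form a spanning tree, so after adding a cut, $f$ contains none of them. Any other pair $ab\in L\times R$ is then in $f$ exactly when $al|br$ is odd. The expected number of these pairs is at most $4\|f\|/(|L||R|)$. A cheap change therefore makes $f$ disjoint from $L\times R$.

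\emph{Step 2.} In Case~I we now have $f\cap P_o=\emptyset$. In Case~II, let $P_L$ and $P_R$ be the sets of pairs of $P_o$ inside $L$ and inside $R$. They are complete multipartite graphs with at least $0.06m^2$ edges each. Each edge $\{ab,a'b\}$ of $\partial(f\cap P_L)$, taken in the line graph of $P_L$, gives $|R|$ odd tetrads $aa'|bz$ with $z\in R$, and all of these are distinct. By \eqref{eq:iso}, a cheap change makes $f$ constant on $P_L$. The same holds for $P_R$.

If the two constants agree, then $f\cap P_o$ is empty or equals $P_o+(L\times R)$, which is trivial. If they differ, then every $4$-cycle with one edge in $P_L$ and one in $P_R$ is odd, so $\|f\|\ge(0.06)^2m^4$. Either way, it is cheap to remove $f\cap P_o$.

\emph{Step 3.} Now $f\cap P_o=\emptyset$. Consider an edge of $\partial(f\cap P_v)$, where either $v$ is thick, or $v$ is thin and the edge lies within a row. It has at least $m/10$ witnesses whose leaf $z$ is in another branch at $o$. Their other two pairs are in $P_o$, so these witnesses belong to $\cR$ and are odd on $f$. The total number of such edges, over all $v$, is thus at most $10\|f\|/m$.

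A thick node has $|P_v|\ge n_v|B_v|/2\ge\delta^3m^2/2$, and a row of a thin node is a clique with at least $\delta m/2$ elements. On each of these sets, we can therefore make $f$ constant by changing a number of pairs that is $O(1/m)$ times the number of boundary edges within the set; for thick nodes this is \eqref{eq:iso}. Together these form one cheap change, after which $f\in H$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\theta=(\log m)^{-2}$ and $sm^2\ge\log m$. The expected number of cosets of $H$ on which all tetrads of $S_s\cap\cR$ are even is at most
\[
(1+o(1))\exp\Big(\sum_{e\in\cE}\exp\{-s(w_\cR(e)-8\theta m^2)\}\Big).
\]
\end{lemma}

\begin{proof}
Represent each coset by a graph $g\subseteq\cE$ with as few edges as possible. The expectation is the sum of $\exp(-s\|g\|)$ over the representatives. Every $g_1\subseteq g$ is also a smallest subset of $\cE$ in its own coset, since otherwise $g$ could be made smaller. So $\|g_1\|\ge cm^2|g_1|$ by Lemma~\ref{lem:expand}.

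If $|g|>\theta m^2$, take $g_1=g$. Otherwise let $g_1$ consist of the edges of $g$ with an endpoint of degree greater than $\theta m$. In both cases $g_1$ is $\theta$-dense. For $e\in g\setminus g_1$, at most $2\theta m\cdot m+\theta m^2\cdot2=4\theta m^2$ tetrads cover both $e$ and another edge of $g$. Adding these edges to $g_1$ one at a time gives
\[
\|g\|\ge cm^2|g_1|+\sum_{e\in g\setminus g_1}\big(w_\cR(e)-8\theta m^2\big).
\]
By Lemma~\ref{lem:dense}, the expectation is at most
\[
\sum_{k\ge0}\big(15\theta^{-1}m^{-c}\big)^k\prod_{e\in\cE}\big(1+\exp\{-s(w_\cR(e)-8\theta m^2)\}\big).
\]
The geometric series tends to one.
\end{proof}

We apply this with $s=t'$, as \eqref{eq:tlarge} allows. Lemma~\ref{lem:loss} and \eqref{eq:delta} give $t'(w_\cR(e)-8\theta m^2)\ge t\,w(e)$ for $e\in\cE$. The expectation is therefore at most $(1+o(1))\exp\{\lambda(t)\}$, which tends to one. The coset $H$ itself is always counted, so
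\begin{equation}\label{eq:inH}
\text{w.h.p., every graph on which $S_{t'}$ is even belongs to $H$.}
\end{equation}

\subsubsection*{Small nodes}

Let $G_v'$ be the subgraph of $G_v$ that keeps the edges with a witness in $S_{t'}$. Edges are deleted independently with probability $\exp\{-t'(m-n_v)\}$.

\begin{lemma}\label{lem:rel}
For each $\eta\in(0,0.1)$ there is a constant $C$ with the following property. If the edges of the line graph of a complete multipartite graph $P$ are deleted independently with probability $q$, then the result is disconnected with probability at most $C\mu$, where
\[
\mu=\sum_{e\in P}q^{(1-5\eta)\deg e}.
\]
\end{lemma}

\begin{proof}
Let $P$ have $n\ge3$ vertices, and assume $\mu\le1$. In a graph of diameter at most two, the edge connectivity equals the minimum degree \citep{Plesnik}. For bounded $n$, a union bound over all cuts therefore proves the claim.

Let $n$ be large. By \eqref{eq:deg}, $(n-1)q^{2n}\le\mu\le1$. So $q^n\le(n-1)^{-1/2}$, and for any fixed $K,\beta>0$ we have
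\begin{equation}\label{eq:tiny}
K^nq^{\beta n^2}\le q^{2n}\le\mu
\end{equation}
once $n$ is large enough. Let $A$ be a largest part and $B$ its complement.

Suppose first that $|B|>\eta n$, so that $|P|\ge\eta n^2/2$. We sum $q^{|\partial f|}$ over the nonempty $f\subseteq P$ with $|f|\le|P|/2$. Let $f_1$ consist of the edges of $f$ with an endpoint of degree greater than $\eta n$ in $f$. It is $\eta$-dense, and each $e\in f\setminus f_1$ has at most $2\eta n$ neighbors in $f$. Using \eqref{eq:iso} for $f_1$ and adding the other edges one at a time,
\[
|\partial f|\ge\frac{\eta n}{16}|f_1|+\sum_{e\in f\setminus f_1}(\deg e-4\eta n).
\]
Here $\deg e-4\eta n\ge(1-5\eta)\deg e$. By Lemma~\ref{lem:dense} and \eqref{eq:tiny}, the nonempty choices of $f_1$ contribute at most $\sum_{k>\eta n}(15\eta^{-1}q^{\eta n/16})^k\le\mu$. The whole sum is at most $(1+\mu)\exp(\mu)-1\le5\mu$.

Suppose now that $|B|\le\eta n$. Pairs in the rows $A\times\{b\}$ have degree at most $(1+\eta)n$. A subset $f$ of a row, with $|f|\le|A|/2$, loses all edges to the rest of its row with probability $q^{|f|(|A|-|f|)}$. If $|f|\le\eta n$, then $|A|-|f|\ge(1-5\eta)\deg e$ for $e\in f$. Over all rows, these subsets contribute at most $\exp(\mu)-1\le2\mu$. The larger subsets contribute at most $\mu$ by \eqref{eq:tiny}.

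It remains to join the rows. Fix one of them. Every other row is joined to it by $|A|$ edges, and every pair of $P$ inside $B$ is joined to the rows by $2|A|$ edges. The probability that one such bundle is entirely deleted is at most the term of $\mu$ belonging to an element of that row, or to that pair. These failures contribute at most $\mu$ in total.
\end{proof}

We use the lemma with $\eta=\delta$. If $n_v=2$, then $G_v$ is a single vertex. For a small node with $n_v\ge3$ and $e\in P_v$, \eqref{eq:weight} and \eqref{eq:delta} give
\[
t'(m-n_v)(1-5\delta)\deg e\ge t\,w(e)>0.
\]
Summing over the small nodes, we find that all their graphs $G_v'$ are connected with probability at least $1-C\lambda(t)$, which tends to one.

\subsubsection*{Thin nodes}

Call a thin node $v$ \emph{good} if, in $G_v'$, a fixed row has an edge to every other row, and every pair of $P_v$ inside $B_v$ has an edge to a row. This fails with probability at most $|B_v|\rho_v+|B_v|^2\rho_v^2$, where $\rho_v=\exp\{-t'|A_v|(m-n_v)\}$. We bound the sum of these probabilities in terms of $\lambda(t)$ by treating nearby nodes together.

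Sort the thin nodes by the value of $\lceil n_v/(\delta^2m)\rceil$. Among those with a given value, fewer than $1/\delta$ are maximal in the tree, because maximal nodes have disjoint sets $C_v$. A maximal node $u$ and the thin nodes below it with the same value form a \emph{class}. The number of classes is bounded in terms of $\delta$. Each class is a chain, since incomparable members $v,v'$ would give $n_u-n_v\ge n_{v'}>\delta m$.

Fix a class with top $u$ and bottom $u'$. Put $A=A_{u'}$, $Z=[m]\setminus C_u$ and $W=C_u\setminus A$. Then
\[
k:=|W|\le2\delta^2m,\qquad|A||Z|\ge\delta m^2/20.
\]
For $v$ in the class, the sets $B_v$ are disjoint subsets of $W$, and $\rho_v\le\rho:=\exp(-t'|A||Z|)$. So some node of the class fails to be good with probability at most $k\rho+k^2\rho^2$. By \eqref{eq:tlarge}, $\rho\to0$.

Let $b,b'\in W$. By \eqref{eq:clade}, a tetrad $bx|b'y$ cannot have $x,y$ both in $A$ or both in $Z$. Hence
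\[
w(bb')\le2|A||Z|+2km\le(1+40\delta)\cdot2|A||Z|,
\]
and so $\rho^2\le\exp\{-t\,w(bb')\}$ by \eqref{eq:delta}. At least $\binom k2-k/2$ pairs in $W$ have positive weight. Therefore $k(k-2)\rho^2\le2\lambda(t)$. Together with $\rho\to0$, this gives $k\rho\to0$. Thus w.h.p.\ all thin nodes are good.

\subsubsection*{Conclusion}

Assume that \eqref{eq:inH} holds, that $G_v'$ is connected for all small $v$, and that all thin nodes are good. Let $S_{t'}$ be even on $f$. After adding a trivial graph, we can write $f=\sum_{v\ne o}f_v$ with $f_v\in H_v\setminus\{P_v\}$.

If $f\ne\emptyset$, choose $v$ closest to the root with $f_v\ne\emptyset$. This node is small or thin, and in both cases $G_v'$ contains an edge of $\partial f_v$. Take a witness of this edge in $S_{t'}$. Its other two pairs belong to an ancestor of $v$, so they are not in $f$. The witness is thus odd on $f$, a contradiction. By Lemma~\ref{lem:binary}, $S_{t'}$ is complete. \qed

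\subsection{Proofs of Corollaries~\ref{cor:N} and~\ref{cor:range}}

We have $\log m/m^2\le t_*\le2\log m/(m-3)$ and $|\cT|\ge\binom m4$. The binomial variable $|S_{Kt_*}|$ is therefore $(1+o_P(1))KN_*$ for each fixed $K>0$, and it suffices to compare the time of completion with $t_*$. For $s\ge t$,
\[
\lambda(s)\le\lambda(t)\exp\{-(s-t)w_*\}.
\]
If $t_*w_*\to\infty$, it follows that $\lambda((1-\varepsilon)t_*)\to\infty$ and $\lambda((1+\varepsilon)t_*)\to0$. Theorem~\ref{thm:main} then gives $N/N_*\to1$.

In general, \eqref{eq:deg}, \eqref{eq:weight} and \eqref{eq:rootweight} show that the set $P_v$ containing a pair of weight $w_*$ contains a second pair of positive weight at most $20w_*$. So $t_*w_*\ge(\log2)/20$. Let $K\to\infty$ arbitrarily slowly. Then $\lambda(Kt_*)\to0$, and $S_{2Kt_*}$ is complete w.h.p. On the other hand, $S_{t_*/K}$ is incomplete w.h.p. If $t_*w_*\le\sqrt K$, this is because a given pair of weight $w_*$ is still uncovered. Otherwise it is because $\lambda(t_*/2)\ge\exp(\sqrt K/2)$. This proves Corollary~\ref{cor:N}.

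There are $M'\sim m^2/2$ pairs of positive weight, and their weights sum to $4|\cT|$. Jensen's inequality gives $\lambda(t)\ge M'\exp(-4t|\cT|/M')$. This diverges if $t|\cT|\le(\frac14-\varepsilon)m^2\log m$, which proves the lower bound in Corollary~\ref{cor:range}. For fixed $K$, a pair of weight below $Km$ belongs to a set $P_v$ with $n_v<10K+2$. So there are $O(m)$ such pairs, and each has weight $(1+o(1))m\deg e$. Taking $K=3$ shows that $\lambda((1+\varepsilon)\log m/m)\to0$. Since $|\cT|\le m^4/8$, the upper bound follows.

The first row of Table~\ref{tab} is immediate from $w(e)=(m-2)(m-3)$. In the next three rows, $\Theta(m)$ pairs have the least positive degree $d$, which is $2(s-2)$, $1$ and $2$, respectively. Taking $K=3d$ above shows that $t_*\sim\log m/(dm)$. The numbers of tetrads are asymptotic to $m^4/8$, $m^4/8$ and $m^4/24$, and Corollary~\ref{cor:N} applies. In the last row, at most two inner nodes have any given value of $n_v$. Hence $\lambda(K/m)\le2\sum_{k\ge3}k^2\exp\{-K(k-2)/10\}+o(1)$, which is below one for large $K$. Also $w_*\le m$ and $t_*w_*\ge(\log2)/20$, so $t_*\asymp1/m$. \qed

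\subsection{Proof of Theorem~\ref{thm:star}}

Let $\cR$ be as in Section~\ref{sec:star}. For the star, $H=\cK$ and $\cE$ contains all pairs. Of the three tetrads on four variables, either none or two are odd on a given graph. So $\cR$ contains at least half of the odd tetrads, and Lemma~\ref{lem:expand} holds for this $\cR$ with $c$ halved. The proof of Lemma~\ref{lem:count} then applies without change.

Suppose that $\lambda_\cR(t)\to\mu$. Since $\binom{m-2}2\le w_\cR(e)\le m^2$, we have $\log m\le tm^2=O(\log m)$. Let $Y$ be the number of cosets of $\cK$ on which $S_t\cap\cR$ is even. As $t\theta m^2\to0$, Lemma~\ref{lem:count} gives $\limsup\EE Y\le\exp(\mu)$.

Let $U$ be the number of uncovered pairs. For fixed $k$, the number of tetrads of $\cR$ covering at least one of $k$ given pairs is the sum of their weights up to $O(m)$. Now $tm\to0$, and the terms of $\lambda_\cR(t)$ tend to zero uniformly. So the $k$th factorial moment of $U$ tends to $\mu^k$, and $U$ is asymptotically Poisson with mean $\mu$.

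A nonempty graph with at most $m/3$ edges is nontrivial. Indeed, a given edge is covered by more than $m^2/3$ tetrads of $\cT$ and shares at most $m$ of them with each other edge. Hence $Y\ge2^{U'}$ for $U'=\min(U,\lfloor m/3\rfloor)$. By Fatou's lemma, $\liminf\EE2^{U'}\ge\exp(\mu)$. The nonnegative integer $Y-2^{U'}$ thus has mean tending to zero. So w.h.p.\ every graph on which $S_t\cap\cR$ is even is the sum of a trivial graph and a set of uncovered pairs. By Lemma~\ref{lem:binary}, the probability of completeness tends to $\exp(-\mu)$.

By time $2t$, all pairs are covered w.h.p. Given $S_t$, the probability that a tetrad arriving in $(t,2t]$ covers two of the $U$ pairs is at most $U^2mt$, which tends to zero in probability. If this does not happen and $U\ge1$, then at the moment the last pair is covered, each of the $U$ pairs lies in a drawn tetrad that covers none of the others. The drawn set is then complete. The two hitting times therefore agree with probability at least $1-\exp(-\mu)-o(1)$, and $\mu$ is arbitrary.

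Finally, for $\cR=\cT$ every pair has weight $w=(m-2)(m-3)$, and $|\cT|=Mw/4$. At $t=(\log M+x)/w$ we have $\lambda(t)=\exp(-x)$ and $|S_t|=\frac M4(\log M+x)+o_P(M)$. This gives the limit law. \qed

\subsection{Proof of Theorem~\ref{thm:signal}}

Put $D=(1-\exp(-t))(m-1)(m-2)\sim m^\gamma$. By Chernoff's inequality, w.h.p.\ every pair is covered by $(1+o(1))D$ tetrads of $S_t$.

\paragraph{Upper bound.}
Write $\tau(\ell)=u_\tau^\top\ell$. All $u_\tau$ lie in the space $V$ of vectors with $\sum_{b\ne a}\ell_{ab}=0$ for every $a$, so we may assume that $\ell\in V$. The matrix $\sum_{\tau\in\cT}u_\tau u_\tau^\top$ has entries $(m-2)(m-3)$ on the diagonal, $-(m-3)$ at intersecting pairs, and $2$ at disjoint pairs. It therefore acts on $V$ as multiplication by
\[
(m-2)(m-3)+2(m-3)+2=(m-1)(m-2).
\]
Let $Q=\sum_{\tau\in S_t}u_\tau u_\tau^\top$ and $F=I-Q/D$.

We use the matrix Chernoff bound \citep[Theorem~1.1]{Tropp}: if independent positive semidefinite $d\times d$ matrices have norm at most $R$ and their expectations sum to $DI$, then for $0<\eta<1$ all eigenvalues of their sum lie within $\eta D$ of $D$ with probability at least $1-2d\exp\{-\eta^2D/(3R)\}$. With $R=4$, it shows that w.h.p.\ $F$ has spectral norm $O(\sqrt{\log m/D})$ on $V$. For $k=\lfloor2/\gamma\rfloor+1$ it follows that
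\[
\|F^k\ell\|_\infty\le O\big((\log m/D)^{k/2}\big)\,m\|\ell\|_\infty=o(1)\|\ell\|_\infty.
\]
The absolute row sums of $F$ are at most $3+o(1)$. With $\zeta=\max_{\tau\in S_t}|\tau(\ell)|$, we also have $\|Q\ell/D\|_\infty\le(1+o(1))\zeta$. The identity
\[
\ell=F^k\ell+\sum_{j=0}^{k-1}F^jQ\ell/D
\]
now gives $\|\ell\|_\infty\le3^k\zeta/2$ for large $m$. Hence $\kappa(S_t)\le2\cdot3^k\le6\cdot3^{2/\gamma}$.

\paragraph{Lower bound.}
Let $k$ be the largest integer with $2k\gamma<1$, and fix a pair $e_0$. Consider sequences of $s\le2k$ distinct tetrads of $S_t$, each of which covers $e_0$ or a pair covered by an earlier one. Each tetrad brings at most two new variables. The expected number of sequences in which some tetrad brings fewer is $O(m^{2s-1}t^s)=o(1)$, so assume that there are none.

Explore $S_t$ breadth first from $e_0$, which has depth $0$. A tetrad has depth $j$ if the least depth of its pairs is $j-1$, and its pairs not reached earlier have depth $j$. Let $\tau$ have depth $j\le k$, and let $\tau'$ be any other tetrad of depth at most $j$. Order the union of shortest chains leading to $\tau$ and $\tau'$ by depth, with $\tau$ last. Then $\tau$ brings two new variables, as it also does in its own chain. So three of its pairs have depth $j$ and are covered by no other tetrad of depth at most $j$.

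We can therefore set $\ell_{e_0}=1$ and give the pairs of depth $j\le k$ the values $\pm3^{-j}$, with signs chosen so that $\tau(\ell)=0$ for all tetrads of depth at most $k$. Set $\ell=0$ elsewhere. The remaining tetrads of $S_t$ cover no pair of depth below $k$, so they satisfy $|\tau(\ell)|\le4\cdot3^{-k}$. The support of $\ell$ involves $O(D^k)=o(m)$ variables. A tetrad covering $e_0$ whose other two variables are not among them has $|\tau(\ell)|=1$. Hence $\kappa(S_t)\ge3^k/4\ge3^{1/(2\gamma)}/12$. \qed

\end{document}
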